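# On the Limits of Interval Rounding in Best Interval Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Interval Approximation (BIA) assigns an interval to each vertex of a signed graph, aiming for overlaps along positive edges and disjointness along negative ones. The approximation scheme of Blohm, Chen, Gionis and Neumann for complete graphs rests on a rounding lemma, by which few distinct intervals are nearly optimal. We study how far this lemma extends to graphs with $n$ vertices and $m=n^2/\rho$ edges. For every $\eta>0$, and whenever $\rho$ and $m/n$ are large enough, we construct perfectly representable graphs on which $k$ distinct intervals satisfy at most a fraction $\frac12+\frac{\ln k}{4\ln\rho}+\eta$ of the edges, for all $k$ up to a small constant times $n$. In particular, exceeding $\frac34+\eta$ can require $\Omega(n)$ distinct intervals at bounded degree. For $k=\rho^\gamma$ with $0<\gamma\le2$, the bound is asymptotically exact among graphs with an optimal solution that has only $\rho^{o(1)}$ pairwise disjoint intervals. For arbitrary graphs, fixed $\varepsilon<\frac12$ and large $\rho$, a $(1-\varepsilon)$-approximation needs $\rho^{2-\Theta(\varepsilon)}$ intervals in the worst case. The threshold for near-optimal solutions with sublinearly many intervals lies at $n^{3/2}$ edges. All bounds are unconditional.

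**Keywords:** Best Interval Approximation · Signed graphs · Interval graphs · Rounding · Lower bounds

## 1 Introduction

Online discussions record both support and hostility, and signed graphs keep track of the two. Correlation Clustering [2] explains such a graph by dividing its members into disjoint camps. Blohm, Chen, Gionis and Neumann [4] proposed a richer explanation, in which every person has a range of acceptable opinions and two people get along when their ranges meet.

*Problem 1 (Best Interval Approximation [4]).* The input is a signed graph $G=(V,E^+\cup E^-)$. An *assignment* $\mathcal I$ gives each vertex $v$ an interval $I_v\subseteq\mathbb R$. The goal is to maximise

$$\mathsf{agree}(G,\mathcal I)=|\{uv\in E^+: I_u\cap I_v\ne\emptyset\}|+|\{uv\in E^-: I_u\cap I_v=\emptyset\}|.$$

Solutions with few distinct intervals are easier to interpret and easier to find. Both the approximation scheme and the heuristics of [4] fix this number in advance. In a follow-up paper [5], the same authors justify the restriction for complete graphs: their rounding lemma shows that $O(1/\varepsilon^2)$ intervals retain a $(1-\varepsilon)$-fraction of the optimum. They leave incomplete graphs open, and suggest the lemma as a basis for heuristics on large instances.

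Large networks are usually sparse, so we ask how many intervals a graph with $n$ vertices and $m=n^2/\rho$ edges needs. We obtain the following answers.

- On complete graphs, the bound $O(1/\varepsilon^2)$ is optimal.
- If $\rho$ and $m/n$ are large, there are perfectly representable graphs on which $k\ll n$ intervals satisfy at most a fraction $\frac12+\frac{\ln k}{4\ln\rho}+o(1)$ of the edges. This is our main result. At bounded degree, beating $\frac34$ by a constant can therefore take linearly many intervals.
- We round with fewer intervals than [5]. This matches the main result when some optimal solution has only $\rho^{o(1)}$ pairwise disjoint intervals. In general, it shows that $\rho^{2-\Theta(\varepsilon)}$ intervals are necessary and sufficient, and that $n^{3/2}$ edges is the threshold for rounding to $o(n)$ intervals.

Section 3 presents the lower bounds, and Section 4 the rounding procedures and their consequences. The appendices contain the full proofs.

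## 2 Background

We fix notation, recall the rounding lemma, and discuss the closest earlier work.

### 2.1 Preliminaries

Signed graphs are simple and unweighted unless stated otherwise. We write $n$ for the number of vertices and $m$ for the number of edges, and call $n^2/m$ the *sparsity*. We let $[t]=\{1,\dots,t\}$.

Intervals $I=[\ell_I,r_I]$ are closed. We allow single points, since a slight thickening of all intervals changes neither their overlaps nor their number. Increasing bijections of $\mathbb R$ also preserve overlaps, so $k$ intervals can always be given endpoints in $[2k]$. The *height* of an assignment is the largest number of pairwise disjoint intervals in it.

### 2.2 Interval Rounding

Let $\mathsf{OPT}(G)$ be the largest agreement, and $\mathsf{OPT}_k(G)$ the largest agreement with at most $k$ distinct intervals. We always have $\mathsf{OPT}(G)\ge m/2$. We call $G$ *perfectly representable* if $\mathsf{OPT}(G)=m$.

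**Lemma 1 (Interval rounding [5]).** *For every assignment on $n$ vertices and every integer $t\ge1$, there is an assignment with endpoints in $\{0,\dots,t-1\}$ that keeps all overlaps and creates at most $2n^2/t$ new ones.*

The lemma is stated in [5] in terms of agreement on complete graphs. The form above is what its proof shows: sort the endpoints, left ones first among ties, and cut the list into $t$ groups of nearly equal size. At sparsity $\rho$ the loss is at most $(4\rho/t)\,\mathsf{OPT}(G)$. Hence $O(\rho^2/\varepsilon^2)$ intervals give a $(1-\varepsilon)$-approximation.

### 2.3 Related Work

For Correlation Clustering, our question has an easy answer on all graphs. Merging clusters at random into $k$ groups loses at most a $1/k$-fraction of the agreement in expectation (see [13] for a recent use).

Orderings are harder to compress. Valiant's depth reduction [19], which goes back to Erdős, Graham and Szemerédi [12], places $n$ ordered items on $O(n^{1-\varepsilon})$ positions while keeping a $(1-\varepsilon)$-fraction of any given set of comparisons. Schnitger [18] showed that polynomially many positions can be necessary. Charikar, Makarychev and Makarychev [8] exhibited a logarithmic gap between orderings and directed cuts. Guruswami et al. [14] used multi-scale instances on which a bounded number of positions gains almost nothing over a random ordering. The analytic source of such gaps is the logarithmic norm of triangular truncation, which the Hilbert matrix attains [1,16].

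We take the multi-scale weights and the deletion of bits from this line of work. It suggests a bound of the form $\frac12+O(\ln k/\ln\rho)$, which says nothing once $k$ exceeds a small power of $\rho$. Our contribution is the sharp constant for intervals, together with its validity up to linear $k$. The resulting linear lower bound has no analogue for orderings, by Valiant's lemma. We are not aware of earlier lower bounds of this kind for BIA.

## 3 Lower Bounds on the Number of Intervals

### 3.1 Complete Graphs

A packing argument shows that Lemma 1 is optimal in its original setting.

**Proposition 1.** *For $n=3t^2$ there is a perfectly representable complete signed graph $G$ with $\mathsf{OPT}_k(G)\le\mathsf{OPT}(G)-n^2/(102\sqrt k)$ for all $k\le n/6$.*

*Proof.* Take the intervals $[-a,b]$ for $(a,b)\in[t]^2$, and $t$ copies of each of the points $\pm1,\dots,\pm t$. Let their overlaps define the signs. Fix an assignment with at most $k$ intervals and put $D=\lfloor t/\sqrt{2k}\rfloor\ge t/(2\sqrt{2k})$. Call $(a,b)$ *good* if fewer than $tD/2$ of its edges to point vertices are violated.

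The signs of $(a,b)$ and $(a',b')$ differ on $t(|a-a'|+|b-b'|)$ point vertices. If both are good and receive the same interval, then $|a-a'|+|b-b'|<D$. So at most $kD^2\le t^2/2$ vertices are good, and at least $t^3D/4\ge n^2/(102\sqrt k)$ edges are violated. □

### 3.2 Sparse Graphs

On sparse graphs, two vertices may have no common neighbour, and the packing argument fails. Our main result uses an information bound in its place.

**Theorem 1.** *For every $\eta>0$ there is an integer $C$ with the following property. Let $Cn\le m\le n^2/C$ and $\rho=n^2/m$. Then there is a bipartite signed graph $G$ with $n$ vertices, $m$ edges and maximum degree at most $Cm/n$ such that*

1. *some assignment of height at most $C$ satisfies all edges, and*
2. *for all $1\le k\le n/C$,*

$$\mathsf{OPT}_k(G)\le\Big(\frac12+\frac{\ln k}{4\ln\rho}+\eta\Big)m .$$

*Proof (sketch).* We plant intervals in layers, so that each edge compares a right endpoint in one layer with a left endpoint in the next. An endpoint has about $\rho$ possible positions, and the comparisons are spread evenly over all distance scales.

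Suppose that the intervals of some solution carry $i$ nats of information about the planted endpoints on one side of these comparisons, and $j$ nats on the other. We show that the solution gains at most about $(i+j)/(4\ln\rho)$ over one half. Planted left and right endpoints are paired at random, so a vertex has only $\ln k$ nats to divide between its two ends. Averaging over the layers gives the bound. The full proof is in Appendix A.

Taking $m=Cn$, so that $\rho=n/C$, gives the following.

**Corollary 1.** *For every $\eta>0$ there is a constant $C$ such that, for all $n\ge C^2$, some perfectly representable $n$-vertex graph of maximum degree at most $C^2$ needs more than $n/C$ distinct intervals to satisfy more than $(\frac34+\eta)m$ edges.*

On these graphs, $n^{o(1)}$ intervals satisfy at most a fraction $\frac12+\eta+o(1)$ of the edges. This holds however the intervals are chosen, and regardless of running time.

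## 4 Rounding with Fewer Intervals

We now show how close Theorem 1 is to the truth.

**Theorem 2.** *Fix $\gamma\in(0,2]$. Let $G$ have sparsity at most $\rho$, and let $k=\lfloor\rho^\gamma\rfloor$. The following hold as $\rho\to\infty$.*

*(i) If $G$ has an optimal assignment of height $\rho^{o(1)}$, then*

$$\mathsf{OPT}_k(G)\ge\Big(\frac12+\frac\gamma4-o(1)\Big)\mathsf{OPT}(G).$$

*(ii) For every such $G$, with no assumption on the height,*

$$\mathsf{OPT}_k(G)\ge\Big(\max\Big\{\frac12+\frac{\gamma}{128},\ \frac{\gamma^3}{8}\Big\}-o(1)\Big)\mathsf{OPT}(G).$$

*Proof (sketch).* After Lemma 1, endpoints have about $\log_2\rho$ bits. We keep a random $\gamma/2$-fraction of them. A comparison survives if its first differing bit is kept. For (i), we replace the other bits by short random hashes, so that each remaining comparison survives with probability about one half. The small height lets us keep every left endpoint before its right endpoint. For (ii), we either preserve the order of all four endpoints of an edge, or keep only one end of each interval. The full proof is in Appendix B.

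By (i), the bound of Theorem 1 is exact for every $\gamma$ among instances of bounded height. By (ii), the worst ratio $\mathsf{OPT}_k/\mathsf{OPT}$ over all instances is asymptotically both $\frac12+\Theta(\gamma)$ and $1-\Theta(2-\gamma)$.

**Corollary 2.** *Fix $\varepsilon\in(0,\frac12)$. Let $k^*(\rho)$ be the least $k$ such that $\mathsf{OPT}_k(G)\ge(1-\varepsilon)\mathsf{OPT}(G)$ for all $G$ of sparsity at most $\rho$. Then, for large $\rho$,*

$$\rho^{2-4\varepsilon-o(1)}\le k^*(\rho)\le\rho^{2-2\varepsilon/3}.$$

*Proof.* For the lower bound, we may assume that $\rho$ is an integer and apply Theorem 1 with $n=\rho^3$, $m=\rho^5$ and arbitrarily small $\eta$. The upper bound follows from Theorem 2(ii), since $(1-\varepsilon/3)^3>1-\varepsilon$. □

**Corollary 3 (Threshold at $n^{3/2}$ edges).** *For fixed $\varepsilon\in(0,\frac12)$ and large $n$, every signed graph with at least $n^{3/2}$ edges has a $(1-\varepsilon)$-approximation with at most $n^{1-\varepsilon/3}$ intervals. In contrast, for every $\delta\in(0,\frac12)$ there is an $\varepsilon>0$ such that some graphs with $\lfloor n^{1+\delta}\rfloor$ edges need $\Omega(n)$ intervals for a $(1-\varepsilon)$-approximation.*

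*Proof.* The first claim is Corollary 2 with $\rho=\sqrt n$. For the second, Theorem 1 bounds the satisfied fraction by $\frac12+\frac1{4(1-\delta)}+\eta$ for all $k\le n/C$. This is below $1$ for small $\eta$. □

## 5 Conclusion

Lemma 1 gives near-optimal solutions with $O(\rho^2/\varepsilon^2)$ intervals, and we showed that neither exponent can be lowered by a constant independent of $\varepsilon$. On graphs of bounded degree, a constant fraction of the optimum may be out of reach for every solution with $o(n)$ intervals. An algorithm that beats the factor $\frac12$ by a constant on all graphs, as asked for in [5], would therefore have to output polynomially many distinct intervals.

We determined the exact trade-off only for instances of small height. For unrestricted height, Theorems 1 and 2 differ by constant factors, and the exact curve remains open.

## References

1. Angelos, J.R., Cowen, C.C., Narayan, S.K.: Triangular truncation and finding the norm of a Hadamard multiplier. Linear Algebra Appl. **170** (1992)
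2. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56** (2004)
3. Beckner, W.: Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. Ann. of Math. **138** (1993)
4. Blohm, P., Chen, F., Gionis, A., Neumann, S.: Discovering opinion intervals from conflicts in signed graphs. In: NeurIPS (2025)
5. Blohm, P., Chen, F., Gionis, A., Neumann, S.: On the Best Interval Approximation problem. Manuscript
6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
7. Carlen, E., Loss, M.: Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. Geom. Funct. Anal. **2** (1992)
8. Charikar, M., Makarychev, K., Makarychev, Y.: On the advantage over random for maximum acyclic subgraph. In: FOCS (2007)
9. Csiszár, I.: Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab. **12** (1984)
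10. de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry. Springer, 3rd edn. (2008)
11. Duren, P.L.: Univalent Functions. Springer (1983)
12. Erdős, P., Graham, R.L., Szemerédi, E.: On sparse graphs with dense long paths. Comput. Math. Appl. **1** (1975)
13. García-Soriano, D., Miyauchi, A.: Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453 (2026)
14. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: Every ordering CSP is approximation resistant. SIAM J. Comput. **40** (2011)
15. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities. Cambridge University Press, 2nd edn. (1952)
16. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34** (1970)
17. Manber, U., Tompa, M.: The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. SIAM J. Comput. **13** (1984)
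18. Schnitger, G.: On depth-reduction and grates. In: FOCS (1983)
19. Valiant, L.G.: Graph-theoretic arguments in low-level complexity. In: MFCS (1977)

## A Omitted proofs from Section 3.2

We prove Theorem 1 in three steps. Lemmas 2–4 bound agreement by information, Lemma 5 bounds information by $\ln k$, and Lemma 6 removes edge weights.

We write $\mathsf H$ for entropy and $\mathsf D$ for Kullback–Leibler divergence, both in nats. For a distribution $p$ and a set $\mathcal U$, let $p|\mathcal U$ be the conditional distribution. By the chain rule, every collection of disjoint sets $\mathcal U$ satisfies

$$\sum_{\mathcal U}p(\mathcal U)\,\mathsf D\big(p|\mathcal U\,\big\|\,\bar p|\mathcal U\big)\le \mathsf D(p\|\bar p).\tag{1}$$

We also use two classical inequalities.

**Fact 1 (Hilbert's inequality [15]).** *The matrix with entries $1/(a-b)$ for $a\ne b$ and zero diagonal has operator norm at most $\pi$. Hence vectors in a real Hilbert space satisfy*

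$$\sum_{a\ne b}\frac{\langle\phi_a,\psi_b\rangle}{a-b}\le\frac\pi2\sum_a\big(\|\phi_a\|^2+\|\psi_a\|^2\big).$$

**Fact 2 (Lebedev–Milin inequality [11, Chapter 5]).** *Every real trigonometric polynomial $P$ of period $1$ and mean zero satisfies $\ln\int_0^1e^P\le\sum_{j\ge1}j|\hat P(j)|^2$.*

We need Fact 2 in its known dual form [3,7]: every bounded probability density $F$ on $[0,1]$ satisfies

$$\sum_{j\ge1}\frac{|\hat F(j)|^2}{j}\le\int_0^1F\ln F.\tag{2}$$

To see this, let $\Sigma$ be the sum up to $j_0$, and take $\hat P(j)=\hat F(j)/|j|$ for $0<|j|\le j_0$, with all other coefficients zero. Jensen's inequality and Fact 2 give $2\Sigma=\int FP\le\int F\ln F+\ln\int e^P\le\int F\ln F+\Sigma$.

### A.1 Agreement is bounded by information

Let $\mathcal U$ and $\mathcal V$ be finite sets, regarded as disjoint. Call $K:\mathcal U\times\mathcal V\to\{0,1\}$ a *staircase* if all elements can be given a colour and a real value so that $K(I,J)=1$ exactly when $I$ and $J$ have the same colour and the value of $J$ is at most that of $I$.

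**Lemma 2.** *Let $K$ be a staircase, and let $\bar p,\bar q$ be distributions of full support on $\mathcal U,\mathcal V$. There are vectors with $K(I,J)=\langle\phi_I,\psi_J\rangle$ such that, for all distributions $p$ on $\mathcal U$ and $q$ on $\mathcal V$, the means $\phi(p)=\mathbb E_{I\sim p}\phi_I$ and $\psi(q)=\mathbb E_{J\sim q}\psi_J$ satisfy*

$$\pi\|\phi(p)\|^2\le\mathsf D(p\|\bar p)+7,\qquad \pi\|\psi(q)\|^2\le\mathsf D(q\|\bar q)+7 .$$

*Proof.* First suppose that there is one colour. Sort $\mathcal U\cup\mathcal V$ by value, with elements of $\mathcal V$ first among ties. Cut $[0,1]$ into consecutive segments in this order, of lengths $\bar p(I)/2$ and $\bar q(J)/2$. For distinct $y,z\in(0,1)$,

$$\mathbb 1(z<y)=\frac12+y-z+\sum_{j\ge1}\frac{\sin 2\pi j(y-z)}{\pi j}.$$

Let $\phi_I$ and $\psi_J$ be the coordinatewise averages, over $y$ in the segment of $I$ and $z$ in the segment of $J$, of

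$$\Big(y,\,1,\,\Big(\tfrac{\sin2\pi jy}{\sqrt{\pi j}},\tfrac{\cos2\pi jy}{\sqrt{\pi j}}\Big)_{j\ge1}\Big)\quad\text{and}\quad\Big(1,\,\tfrac12-z,\,\Big(\tfrac{\cos2\pi jz}{\sqrt{\pi j}},\tfrac{-\sin2\pi jz}{\sqrt{\pi j}}\Big)_{j\ge1}\Big).$$

The averaged coordinates are $O(j^{-3/2})$, so both vectors lie in $\ell^2$. The sine series has uniformly bounded partial sums. We may therefore average it term by term, which gives $K(I,J)=\langle\phi_I,\psi_J\rangle$.

Let $F$ equal $2p(I)/\bar p(I)$ on the segment of each $I\in\mathcal U$, and zero elsewhere. By (2),

$$\pi\|\phi(p)\|^2\le2\pi+\sum_{j\ge1}\frac{|\hat F(j)|^2}{j}\le2\pi+\ln2+\mathsf D(p\|\bar p)\le\mathsf D(p\|\bar p)+7.$$

The same argument applies to $\psi$.

If there are several colours, apply this construction to each colour, with the conditional distributions and in mutually orthogonal spaces. Colours that occur on one side only receive zero vectors. Writing $\mathcal U_c$ for the colour classes,

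$$\pi\|\phi(p)\|^2\le\sum_cp(\mathcal U_c)^2\big(\mathsf D(p|\mathcal U_c\,\|\,\bar p|\mathcal U_c)+7\big)\le\mathsf D(p\|\bar p)+7$$

by (1), and likewise for $\psi$. □

An overlap involves two comparisons, and treating them separately would lose a factor of two. We avoid this loss by partitioning the pairs of intervals so that at most one comparison matters on each part. The partition comes from the interval tree [10].

Consider intervals with endpoints in $\{0,\dots,2^h-1\}$, written with $h$ bits. The *level* of an interval is the length of the longest common prefix of its endpoints. For $0\le i\le h$, define:

- $\mathcal A_i$, the set of intervals of level $i$;
- $\mathcal B_{i,\sigma}$ for $\sigma\in\{0,1\}$, the set of intervals of level greater than $i$ whose endpoints have bit $i+1$ equal to $\sigma$;
- $\mathcal B_{i,*}=\mathcal A_i$.

For fixed $i$, the three sets $\mathcal B_{i,\sigma}$ are disjoint. The ordered pairs $(I,J)$ of intervals are partitioned into the *rectangles*

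$$\mathcal A_i\times\mathcal B_{i,\sigma}\quad(\sigma\in\{0,1,*\})\qquad\text{and}\qquad\mathcal B_{i,\sigma}\times\mathcal A_i\quad(\sigma\in\{0,1\}),$$

which we say are of the first and second kind.

On each rectangle, overlap is a staircase. Indeed, colour each interval by its first $i$ bits. Intervals of different colours are disjoint. Two intervals of the same colour always overlap on $\mathcal A_i\times\mathcal A_i$. On $\mathcal A_i\times\mathcal B_{i,1}$ they overlap exactly when $\ell_J\le r_I$, and on $\mathcal A_i\times\mathcal B_{i,0}$ exactly when $-r_J\le-\ell_I$. The second kind is symmetric.

For distributions $p,q$ on intervals, let $\mathsf{ov}(p,q)$ be the probability that independent samples overlap. Fix an integer $B\ge4$ and put

$$\Lambda=\frac1B\sum_{1\le b<a\le B}\frac1{a-b}=\sum_{j=2}^B\frac1j .$$

Then $\ln B-1\le\Lambda\le\ln B$. For every $a\in[B]$,

$$\sum_{b\in[B]\setminus\{a\}}\frac1{|a-b|}\le2(\Lambda+1)\le4\Lambda.\tag{3}$$

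**Lemma 3.** *Let $p_1,\dots,p_B$ and $q_1,\dots,q_B$ be distributions on intervals with $h$-bit endpoints, with means $\bar p$ and $\bar q$. For uniform $a\in[B]$, define*

$$\Delta(p,q)=\mathbb E_a\sum_i\Big(|p_a(\mathcal A_i)-\bar p(\mathcal A_i)|+\bar p(\mathcal A_i)\sum_\sigma|q_a(\mathcal B_{i,\sigma})-\bar q(\mathcal B_{i,\sigma})|\Big).$$

*Then*

$$\frac1B\sum_{a\ne b}\frac{\mathsf{ov}(p_a,q_b)}{a-b}\le\frac{\mathbb E_a\mathsf D(p_a\|\bar p)+\mathbb E_a\mathsf D(q_a\|\bar q)}2+7+4\Lambda\big(\Delta(p,q)+\Delta(q,p)\big).$$

*Proof.* Fix a rectangle $\mathcal U\times\mathcal V$. Put $\alpha_a=p_a(\mathcal U)$ and $\beta_b=q_b(\mathcal V)$, with means $\bar\alpha$ and $\bar\beta$. Rectangles with $\bar\alpha\bar\beta=0$ contribute nothing and are omitted. If $\alpha_a=0$, we set $p_a|\mathcal U=\bar p|\mathcal U$, and similarly for $q_b$.

Let $K_{ab}=\mathsf{ov}(p_a|\mathcal U,\,q_b|\mathcal V)$, $\alpha'_a=\min\{\alpha_a,\bar\alpha\}$ and $\beta'_b=\min\{\beta_b,\bar\beta\}$. The rectangle contributes $\alpha_a\beta_bK_{ab}$ to $\mathsf{ov}(p_a,q_b)$. We split this into the main term $\alpha'_a\beta'_bK_{ab}$ and a nonnegative remainder.

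*Remainders.* For a rectangle of the first kind, the remainder is at most

$$\alpha_a\beta_b-\alpha'_a\beta'_b\le|\alpha_a-\bar\alpha|\,\beta_b+\bar\alpha\,|\beta_b-\bar\beta|.$$

Since $\sum_\sigma q_b(\mathcal B_{i,\sigma})\le1$, these remainders sum to at most

$$\sum_i|p_a(\mathcal A_i)-\bar p(\mathcal A_i)|+\sum_{i,\sigma}\bar p(\mathcal A_i)\,|q_b(\mathcal B_{i,\sigma})-\bar q(\mathcal B_{i,\sigma})|.$$

The first sum depends only on $a$ and the second only on $b$. By (3), they contribute at most $4\Lambda\Delta(p,q)$ to the left side of the lemma. Symmetrically, the second kind contributes at most $4\Lambda\Delta(q,p)$.

*Main terms.* Apply Lemma 2 to $\bar p|\mathcal U$ and $\bar q|\mathcal V$ on their supports. Then

$$\alpha'_a\beta'_bK_{ab}=\bar\alpha\bar\beta\,\Big\langle\frac{\alpha'_a}{\bar\alpha}\phi(p_a|\mathcal U),\ \frac{\beta'_b}{\bar\beta}\psi(q_b|\mathcal V)\Big\rangle .$$

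We have $(\alpha'_a/\bar\alpha)^2\le\min\{1,\alpha_a/\bar\alpha\}$, and the same for $\beta$. Fact 1 thus gives

$$\frac1B\sum_{a\ne b}\frac{\alpha'_a\beta'_bK_{ab}}{a-b}\le\frac{\bar\beta}2\,\mathbb E_a\big[\alpha_a\mathsf D(p_a|\mathcal U\,\|\,\bar p|\mathcal U)\big]+\frac{\bar\alpha}2\,\mathbb E_b\big[\beta_b\mathsf D(q_b|\mathcal V\,\|\,\bar q|\mathcal V)\big]+7\bar\alpha\bar\beta .$$

Now sum over all rectangles, writing $\bar\beta=\sum_{J\in\mathcal V}\bar q(J)$. For fixed $J$, the rectangles with $J\in\mathcal V$ have disjoint sides $\mathcal U$. By (1), the first terms therefore sum to at most $\frac12\mathbb E_a\mathsf D(p_a\|\bar p)$. The second terms are symmetric, and the products $\bar\alpha\bar\beta$ sum to $1$. □

We next use Lemma 3 on many scales at once, which makes the terms $\Delta$ small on average. Let $X=[B]^M$, ordered lexicographically, and let $T=B^M$. Put $w(x,x)=0$. If $x,y\in X$ first differ in coordinate $s$, put

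$$w(x,y)=\frac{B^{s-M}}{x_s-y_s}.$$

Thus $w$ is antisymmetric, $|w|\le1$, and $w(x,y)>0$ exactly when $x>y$. Summing over $s$ and using (3),

$$\sum_{x>y}w(x,y)=TM\Lambda,\qquad\sum_y|w(x,y)|\le4M\Lambda\quad\text{for all }x.\tag{4}$$

A *profile* is a family $p=(p_x)_{x\in X}$ of finitely supported distributions on intervals. With $\bar p$ denoting its mean, we define

$$\mathsf{info}(p)=\frac1T\sum_x\mathsf D(p_x\|\bar p),\qquad\Phi(p,q)=\frac1T\sum_{x,y}w(x,y)\,\mathsf{ov}(p_x,q_y).$$

So $\mathsf{info}(p)$ is the mutual information between a uniform $x$ and an interval drawn from $p_x$.

**Lemma 4 (Information bound).** *All profiles $p,q$ on intervals with $h$-bit endpoints satisfy*

$$\Phi(p,q)\le\frac{\mathsf{info}(p)+\mathsf{info}(q)}2+7M+32\Lambda\sqrt M\,(h+1)^{1/4}.$$

*Proof.* For a prefix $z$, let $p_z$ be the mean of $p_x$ over all $x$ that extend $z$. Grouping pairs by their first difference gives

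$$\Phi(p,q)=\sum_{s=1}^M\ \mathbb E_{z\in[B]^{s-1}}\ \frac1B\sum_{a\ne b}\frac{\mathsf{ov}(p_{za},q_{zb})}{a-b}.$$

We apply Lemma 3 to every prefix $z$. Let $x$ be uniform in $X$, and write $p^{(s)}=p_{x_1\dots x_s}$ and $q^{(s)}=q_{x_1\dots x_s}$. The divergences telescope:

$$\sum_s\mathbb E\,\mathsf D(p^{(s)}\|p^{(s-1)})=\sum_s\big(\mathbb E\,\mathsf H(p^{(s-1)})-\mathbb E\,\mathsf H(p^{(s)})\big)=\mathsf{info}(p).$$

By symmetry, it remains to show that the expected values of $\Delta(p,q)$ sum over $s$ to at most $4\sqrt M(h+1)^{1/4}$.

*First part of $\Delta$.* The level takes $h+1$ values. The divergences between successive distributions of the level therefore telescope to at most $\ln(h+1)$. By Pinsker's inequality and Cauchy–Schwarz, this part contributes at most

$$\sqrt{2M\ln(h+1)}\le2\sqrt M(h+1)^{1/4}.$$

*Second part of $\Delta$.* Fix $\sigma$. For each $i$, the sequence $q^{(s)}(\mathcal B_{i,\sigma})$ is a martingale with values in $[0,1]$. Let $v_{i,s}$ be the variance of its $s$-th step given $x_1,\dots,x_{s-1}$, and let $Q_i=\sum_sv_{i,s}$.

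Given $x_1,\dots,x_{s-1}$, the expectation of $\sum_{s'\ge s}v_{i,s'}$ is the conditional variance of the final value, which is at most $\frac14$. Hence

$$\mathbb E\,Q_i^2\le2\,\mathbb E\sum_sv_{i,s}\sum_{s'\ge s}v_{i,s'}\le\tfrac12\,\mathbb E\,Q_i\le\tfrac18 .$$

As $v_{i,s}$ depends only on $x_1,\dots,x_{s-1}$, the contribution of $\sigma$ is at most

$$\mathbb E\sum_{s,i}p^{(s-1)}(\mathcal A_i)\sqrt{v_{i,s}}=\mathbb E\sum_ip_x(\mathcal A_i)\sum_s\sqrt{v_{i,s}}\le\sqrt M\ \mathbb E\max_i\sqrt{Q_i}\le\sqrt M\Big(\frac{h+1}8\Big)^{1/4}.$$

There are three values of $\sigma$, and $3\cdot8^{-1/4}<2$. □

### A.2 The two endpoints share the information

Let $S$ be a set of $n_0=dT$ vertices. A map $f:S\to X$ is *balanced* if all its fibres have size $d$. Given an assignment on $S$, the *profile of $f$* lists, for each $x$, the distribution of $I_v$ for uniform $v\in f^{-1}(x)$.

We would like two balanced maps whose profiles together have information at most about $\ln k$, for every assignment with $k$ intervals. This can fail when $n_0$ is much smaller than $T^2$, because even a random assignment may then have large empirical information. We show that the excess disappears after a small perturbation.

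Call profiles $p,p'$ *$\delta$-close* if, for every $x$ and every interval $J$, the probabilities of overlapping $J$ under $p_x$ and $p'_x$ differ by at most $\delta$. The entropy estimate below adapts an argument of Csiszár [9].

**Lemma 5.** *For every integer $\kappa\ge1$ there are balanced maps $f,g:S\to X$ with the following property. For every $k\ge1$ and every assignment on $S$ with at most $k$ distinct intervals, the profiles of $f$ and $g$ are $(2/\kappa)$-close to profiles $p'$ and $q'$ on the same intervals with*

$$\mathsf{info}(p')+\mathsf{info}(q')\le\tau_k:=\ln k+2+4\Big(\frac k{n_0}+\frac\kappa d\Big)\ln(2k).$$

*Proof.* Closeness and information are invariant under increasing bijections of $\mathbb R$. It therefore suffices to consider the at most $(2k)^{2k}k^{n_0}$ assignments with at most $k$ intervals and endpoints in $[2k]$. Fix one of them.

The *sketch* of a balanced map with profile $p$ consists of the numbers

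$$\big\lfloor\kappa\Pr_{I\sim p_x}[\ell_I\le t]\big\rfloor\quad\text{and}\quad\big\lfloor\kappa\Pr_{I\sim p_x}[r_I\le t]\big\rfloor\qquad(x\in X,\ t\in[2k]).$$

Each of these $2T$ nondecreasing functions of $t$ is determined by where it first reaches $1,\dots,\kappa$. So there are at most $(2k)^{2\kappa T}$ sketches.

Let $\mathcal C$ be a nonempty class of all balanced maps with a given sketch, and let $p^{\mathcal C}$ be their mean profile. The probability of missing an interval $J$ is $\Pr[r_I<\ell_J]+\Pr[\ell_I>r_J]$. Hence $p^{\mathcal C}$ is $(2/\kappa)$-close to the profile of every member of $\mathcal C$.

Draw $f\in\mathcal C$ and $v\in S$ uniformly and independently. Then $f(v)$ is uniform in $X$, and given $f(v)=x$, the interval $I_v$ has distribution $p^{\mathcal C}_x$. By subadditivity of entropy,

$$\ln|\mathcal C|\le n_0\,\mathsf H(f(v)\mid v)\le n_0\,\mathsf H(f(v)\mid I_v)=n_0\big(\ln T-\mathsf{info}(p^{\mathcal C})\big).$$

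There are $n_0!/(d!)^T\ge(T/e)^{n_0}$ balanced maps in total. A uniformly random one thus lies in $\mathcal C$ with probability at most $\exp(-n_0(\mathsf{info}(p^{\mathcal C})-1))$.

Now choose $f$ and $g$ independently and uniformly among all balanced maps. For each assignment, let $p'$ and $q'$ be the mean profiles of their classes. A union bound over assignments and pairs of classes shows that the claim fails for a given $k$ with probability at most

$$(2k)^{2k}\,k^{n_0}\,(2k)^{4\kappa T}\,e^{-n_0(\tau_k-2)}=(2k)^{-2k}.$$

These probabilities sum to at most $\sum_{k\ge1}4^{-k}<1$. □

### A.3 Removing the weights

**Lemma 6.** *Let $G'$ be obtained from an $n$-vertex signed graph by keeping the edges independently, with probabilities that sum to $\mu$. Then*

$$\mathbb E\max_{\mathcal I}\big|\mathsf{agree}(G',\mathcal I)-\mathbb E\,\mathsf{agree}(G',\mathcal I)\big|\le5\sqrt{\mu n\,\big(1+\ln(1+\mu/n)\big)} .$$

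*Proof.* Fix an outcome $G'$ with $m'$ edges. We first bound the number $R$ of possible sets of satisfied edges. Form a graph on the $2n$ endpoints, joining $\ell_u$ to $r_v$ and $\ell_v$ to $r_u$ for every edge $uv$ of $G'$. Sorting the endpoints of an assignment, left ones first among ties, orients this graph acyclically. The orientation determines which edges of $G'$ are satisfied.

An acyclic orientation is determined by its out-degrees, as one sees by repeatedly removing a sink (cf. [17]). Hence

$$R\le\binom{2m'+2n}{2n}\le\big(e(1+m'/n)\big)^{2n}.$$

By symmetrisation [6], the left side of the lemma is at most $2\,\mathbb E\max_{\mathcal I}|\sum_e\sigma_e|$. Here the sum runs over the edges of $G'$ satisfied by $\mathcal I$, and the $\sigma_e$ are independent uniform signs. Given $G'$, this is a maximum of $R$ sums of at most $m'$ signs each. By the sub-Gaussian maximal inequality [6], its expectation is at most

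$$\sqrt{2m'\ln(2R)}\le\sqrt{6m'n\,\big(1+\ln(1+m'/n)\big)}.$$

Since $\mathbb E\,m'=\mu$, Cauchy–Schwarz and Jensen's inequality finish the proof. □

### A.4 The construction

*Proof (of Theorem 1).* We may assume $\eta\le1$. We may also assume $k\le\rho^2$, since the bound is trivial otherwise.

*Parameters.* Fix integers $L\ge2$, $B\ge4$ and $\kappa$, depending only on $\eta$, such that

$$\frac12\Big(\frac L{L-1}\cdot\frac{\ln B}\Lambda-1\Big)+\frac4\kappa+\frac7{2\Lambda}\le\frac\eta4 .\tag{5}$$

Below, $o(\cdot)$ refers to $C\to\infty$, uniformly in $n$, $m$ and $k$. Let $T=B^M$ be the largest power of $B$ that is at most $\rho$. Put $d=\lfloor n/(LT)\rfloor$ and $n_0=dT$. Since $\rho\ge C$, we have $M\to\infty$. Since $n/T\ge m/n\ge C$, for $C\ge L$ we have

$$d\ge\frac m{2Ln}\ge\frac C{2L},\qquad\frac n{2L}\le n_0\le\frac nL.\tag{6}$$

*A weighted instance.* Take the maps $f,g$ of Lemma 5, and $L$ copies $S_1,\dots,S_L$ of $S$. Add isolated vertices to reach $n$ vertices. For $u\in S_j$ and $v\in S_{j+1}$ with $f(u)\ne g(v)$, add an edge whose weight and sign are the absolute value and sign of $w(f(u),g(v))$. This graph is bipartite.

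Identify $X$ with $[T]$ in increasing order, and give $v\in S_j$ the *planted* interval

$$[\,jT+g(v),\ (j+1)T+f(v)\,].$$

The planted intervals of $u\in S_j$ and $v\in S_{j+1}$ overlap exactly when $f(u)\ge g(v)$, so all edges are satisfied. Every interval of layer $j$ contains $(j+1)T$. If the added vertices reuse an existing interval, the height is at most $L\le C$.

By (4), the positive edges and the negative edges between two consecutive layers each weigh $d^2TM\Lambda$. The total weight is $W=2(L-1)d^2TM\Lambda$.

*Assignments with $k$ intervals.* Let $\mathcal I$ use at most $k$ intervals, where $k\le n/C$. We may assume that its endpoints have $h=\lceil\log_2(2k)\rceil$ bits. As $k\le\rho^2<B^{2M+2}$, we have $h=O(M)$.

Let $p^j$ and $q^j$ be the profiles of $f$ and $g$ on $S_j$. The satisfied weight between $S_j$ and $S_{j+1}$ equals the negative weight plus the signed weight of the overlapping pairs. This is $d^2T\,(M\Lambda+\Phi(p^j,q^{j+1}))$. So the satisfied fraction of $W$ is

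$$\mathsf{val}(\mathcal I)=\frac12+\frac1{2(L-1)M\Lambda}\sum_{j=1}^{L-1}\Phi(p^j,q^{j+1}).$$

Replace the two profiles of each layer by those from Lemma 5. Each overlap probability changes by at most $4/\kappa$, so by (4) each $\Phi$ changes by at most $8M\Lambda/\kappa$. Now apply Lemma 4. Every profile occurs at most once in the sum, and the two new profiles of a layer have total information at most $\tau_k$. Therefore

$$\mathsf{val}(\mathcal I)\le\frac12+\frac L{L-1}\cdot\frac{\tau_k}{4M\Lambda}+\frac4\kappa+\frac7{2\Lambda}+\frac{16(h+1)^{1/4}}{\sqrt M}.$$

The last term is $O(M^{-1/4})=o(1)$. By (6) and $k\le\min\{n/C,\rho^2\}$, we have $\tau_k=\ln k+o(\ln\rho)$. Also, $M\ln B=(1-o(1))\ln\rho$ and $\frac{\ln k}{4\ln\rho}\le\frac12$. With (5), this yields

$$\mathsf{val}(\mathcal I)\le\frac12+\frac{\ln k}{4\ln\rho}+\frac\eta4+o(1).\tag{7}$$

*Sampling.* By (6), $W\ge mM\Lambda/(4L)\ge2m$ for large $C$. Let $\mu=(1+\eta/4)m$, and keep each edge independently with probability $\mu/W$ times its weight. These probabilities are at most $1$. The expected agreement of an assignment $\mathcal I$ is $\mu\,\mathsf{val}(\mathcal I)$. Since $m/n\ge C$, Lemma 6 shows that the expected largest deviation from this value is $o(m)$.

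By (4) and (6), each expected degree is at most $8dM\Lambda\cdot\mu/W\le32m/n$. Call a kept edge *heavy* if one of its ends has degree above $Cm/n$. By Markov's inequality, a kept edge is heavy with conditional probability at most $66/C$. So the expected number of heavy edges is $o(m)$.

Fix an outcome in which both the largest deviation and the number of heavy edges are $o(m)$. Applied to the planted assignment, the deviation bound shows that there are $\mu\pm o(m)$ edges. Delete the heavy edges, and then delete further edges until exactly $m$ remain.

The resulting graph $G$ has maximum degree at most $Cm/n$, and the planted assignment satisfies all its edges. Deleting edges cannot increase agreement, so every assignment satisfies

$$\mathsf{agree}(G,\mathcal I)\le\mu\,\mathsf{val}(\mathcal I)+o(m)\le\Big(\mathsf{val}(\mathcal I)+\frac\eta4+o(1)\Big)m .$$

Together with (7), this proves the theorem for large $C$. □

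## B Omitted proofs from Section 4

*Proof (of Theorem 2).* Let $h=\lceil\log_2(\rho\ln\rho)\rceil$. Apply Lemma 1 with $t=2^h$ to an optimal assignment, chosen in case (i) to have height $\rho^{o(1)}$. The agreement drops by at most $2m/\ln\rho=o(\mathsf{OPT}(G))$. The height does not increase, because no overlap is lost.

Write $I_v=[\ell_v,r_v]$ for the rounded intervals, and $E_0=E_0^+\cup E_0^-$ for the edges they satisfy. We give three random procedures and bound the expected number of edges of $E_0$ that remain satisfied. Each uses an integer $j\le h$ with $j/h=\gamma/2-o(1)$.

**Part (i).** Let $\nu$ be the height, and put $j=\lfloor\frac12\log_2k-\log_2((\nu+1)h^2)\rfloor$.

Choose a uniformly random window of $j$ cyclically consecutive bit positions. The other positions form at most two runs. For each run, choose an independent uniformly random function from its possible contents to $[h]$. For an $h$-bit integer $x$, obtain $\varphi(x)$ by keeping the bits in the window and replacing each run, in place, by its function value. The map $\varphi$ takes at most $h^22^j$ values, which we order lexicographically.

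Let $x<y$. If their first differing bit lies in the window, then $\varphi(x)<\varphi(y)$. Otherwise this holds with probability at least $(1-1/h)/2$. Hence

$$\Pr[\varphi(x)<\varphi(y)]\ge\frac jh+\Big(1-\frac jh\Big)\frac{1-1/h}2=\frac12+\frac\gamma4-o(1).\tag{8}$$

The usual greedy choice of right endpoints gives a set $Z$ of $\nu$ points that meets every interval. Let $a_v=|\{z\in Z:z<\ell_v\}|$ and $b_v=|\{z\in Z:z\le r_v\}|$, so that $a_v<b_v$. Give $v$ the interval from $(a_v,\varphi(\ell_v))$ to $(b_v,\varphi(r_v))$ in the lexicographic order, embedded in $\mathbb R$. There are at most $(\nu+1)h^22^j\le\sqrt k$ possible endpoints, and thus at most $k$ intervals.

If $a_v<b_u$, then $\ell_v\le r_u$. If $a_v>b_u$, then $\ell_v>r_u$. In both cases the new endpoints compare in the same way. If $a_v=b_u$, then $a_u<b_v$, so the other comparison of the pair $u,v$ is preserved. Thus at most one comparison per edge can change. It is preserved for certain if the two endpoints are equal, and with the probability in (8) otherwise. This proves (i).

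**Part (ii), the bound $\gamma^3/8$.** Put $j=\lfloor\frac12\log_2k\rfloor$. Keep a uniformly random set of $j$ bit positions and delete the others. Give each vertex the interval spanned by the images of its endpoints. This uses at most $4^j\le k$ intervals.

Sort the four endpoints of an edge. Their order, including ties, is preserved if we keep the first differing bit of each consecutive pair of distinct values. These are at most three positions. So each edge of $E_0$ remains satisfied with probability at least $((j-2)/h)^3=\gamma^3/8-o(1)$.

**Part (ii), the bound $\frac12+\frac\gamma{128}$.** Put $j=\lfloor\frac12\log_2(k/(2h^2))\rfloor$. An *$s$-cell* is the set of all $h$-bit integers with a given prefix of length $s$. Split $[h]$ into $\lceil h/j\rceil$ ranges of at most $j$ consecutive numbers, and pick one range $\{s_0+1,\dots,s_1\}$ uniformly. Call the $s_0$-cells *blocks* and the $s_1$-cells *slots*.

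On a new line, reserve $h$ disjoint regions. Each region contains $2^{s_1-s_0}$ disjoint segments, and each segment contains $h$ marked points. Send every block to an independent uniformly random region, matching its slots to the segments in order. Each vertex $v$ independently acts as follows.

- With probability $\frac12$, it becomes a *point*. It takes a uniformly random marked point in the segment of the slot of $\ell_v$.
- With probability $\frac14$ each, it selects the block of $\ell_v$ or the block of $r_v$. It takes the interval spanned by the segments of those slots of this block that are contained in $I_v$. If there are no such slots, it becomes a point as above.

This uses at most $h(4^j+h2^j)\le k$ intervals.

Let $uv\in E_0^-$. If $u$ and $v$ use different blocks, they share a region with probability $1/h$. If they use the same block, they can overlap only when both are points, because $I_u$ and $I_v$ are disjoint. Two points coincide with probability at most $1/h$. So $uv$ remains satisfied with probability at least $1-1/h$.

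Let $uv\in E_0^+$, named so that $\ell_v\in I_u$. Let $s\in[h]$ be least such that the $s$-cell of $\ell_v$ is contained in $I_u$, and suppose that $s_0<s\le s_1$. Then the slot of $\ell_v$ is contained in $I_u$. Its block either contains all $h$-bit integers, or meets $I_u$ without being contained in it. In both cases the block contains an endpoint of $I_u$. With probability at least $\frac18$, the vertex $u$ selects this block and $v$ becomes a point, and then they overlap. So $uv$ remains satisfied with probability at least

$$\theta=\frac1{8\lceil h/j\rceil}\ge\frac j{16h}=\frac\gamma{32}-o(1).$$

We obtain $\mathsf{OPT}_k(G)\ge(1-1/h)|E_0^-|+\theta|E_0^+|$. A single interval gives $\mathsf{OPT}_k(G)\ge|E_0^+|$. Adding $1-\theta$ times the second inequality to the first yields

$$\mathsf{OPT}_k(G)\ge\frac{1-1/h}{2-\theta}\,|E_0|\ge\Big(\frac12+\frac\gamma{128}-o(1)\Big)\mathsf{OPT}(G).\qquad\square$$
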